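# A predictor-corrector interior-point method with nearly cubic total cost for Max-Cut and related semidefinite optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study semidefinite optimization problems of order $n$ whose constraint matrices lie in the span of $r$ given rank-one matrices. The cost matrix is arbitrary, and the Max-Cut relaxation is an example with $r=n$. We give a randomized predictor-corrector method that works in a weighted wide neighborhood. Started from a strictly feasible pair, it solves such a problem in $\widetilde{\mathcal O}(N^3L)$ real arithmetic operations with ordinary matrix multiplication. Here $N=n+r$, and $L$ is logarithmic in the accuracy and in the conditioning of the starting pair. For $r=\mathcal O(n)$ this removes the factor $\sqrt n$, up to logarithms, from the classical bound $\mathcal O(n^{3.5}L)$. With fast matrix multiplication, the exponent drops from $2.872$ to $2.582$. With the multiplication exponents announced in 2026, it drops from $2.75+o(1)$ to $2.5+o(1)$.

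**Keywords** Semidefinite optimization · Wide neighborhood · Predictor-corrector methods · Max-Cut · Volumetric barrier · Arithmetic complexity

**Mathematics Subject Classification** 90C22, 90C51, 68Q25

## 1 Introduction

In semidefinite optimization (SDO), a linear function is minimized over an affine section of the cone of positive semidefinite matrices. Interior-point methods (IPMs) for this problem go back to Nesterov and Nemirovski [25] and Alizadeh [2]. For matrices of order $n$, they reach $L$ digits of accuracy in $\mathcal O(\sqrt nL)$ iterations.

Much later work has tried to combine this guarantee with good practical behavior. Mizuno et al. [24] introduced a predictor-corrector scheme for linear optimization (LO). Ai and Zhang [1] obtained the $\mathcal O(\sqrt nL)$ bound in a wide neighborhood, and Li and Terlaky [22] carried their result over to SDO. Kheirfam and Osmanpour [17] combined the two ideas, with computational efficiency as their stated aim. On nine families of test problems their method takes about six to eight iterations, whatever the dimension. In practice, then, a whole solve costs as much as a few Newton steps, while the theory charges an extra factor $\sqrt n$.

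In LO this factor was removed from the total cost long ago. Using the partial updating of Karmarkar [16], Gonzaga [9] and Vaidya [28] reached $\mathcal O(n^3L)$ operations. Cohen et al. [8] obtained an analogue for fast matrix multiplication. We know of no such result even for the Max-Cut relaxation, the first test problem of [17]. Its Schur complement matrix is a Hadamard product [4, 12], so an iteration costs $\mathcal O(n^\omega)$, where $\omega$ is the exponent of the matrix multiplication in use. To our knowledge, the resulting total $\mathcal O(n^{\omega+1/2}L)$ has not been improved. The difficulty is that a rank-one change of $S^{-1}$ changes the Hadamard square $S^{-1}\circ S^{-1}$ by a matrix that can have full rank.

Low-rank updates have accelerated SDO in other regimes [13–15, 26]. Most recently, Song and Zhang [27] treated problems with $\Theta(n)$ constraints. Using $\omega=9/4$, they obtained the exponent $3.25$ for dense data and $313/108\approx2.90$ for sparse data. Both exceed the exponent $\omega+1/2=2.75$ already available for Max-Cut. First-order methods such as [19] are faster at low accuracy, but their cost is polynomial in $1/\varepsilon$.

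In this paper we remove the factor $\sqrt n$, up to logarithms, when the constraint matrices lie in the span of $r=\mathcal O(n)$ given rank-one matrices. This covers four of the test families of [17], and a fifth, the Lovász theta problem, on sparse graphs. The table gives the exponent of $n$ in the total cost, where $\omega'$ is the exponent for multiplying $n\times n$ by $n\times\sqrt n$ matrices. Our algorithm is randomized, needs a strictly feasible starting pair, and is analyzed in exact real arithmetic.

| Matrix multiplication | Previous exponent | Theorem 1 |
|---|---|---|
| ordinary | $3.5$ | $3$ |
| $\omega<2.372$, $\omega'<2.05$ [30] | $2.872$ | $2.582$ |
| $\omega=9/4$, $\omega'=2$ (2026 preprints, as quoted in [27, Sect. 1.1]) | $2.75+o(1)$ | $2.5+o(1)$ |

The method has three ingredients.

The first is the central path of the combined volumetric-logarithmic barrier [3, 25, 29]. We use it because a preconditioner for the Schur complement moves slowly along this path in the Frobenius norm (Lemma 2). For polytopes, stability of this kind is studied in [18].

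The second is a new neighborhood. We can afford the gradient of the barrier only up to a small relative error. In LO such errors are controlled by potential functions [6, 8, 20], and [13] does this for the unweighted matrix barrier. Our weights do not commute with the errors, so we use a potential with one term for each scale of the weights (Lemmas 4 and 5).

The third is a low-rank updating scheme in the spirit of [14]. It is assembled from known tools: a dyadic schedule [21], randomized power iteration [11] and block BFGS updates [10].

Section 2 describes the problem, the path and the neighborhood. Section 3 gives the directions and the algorithm, which is analyzed in Sect. 4. Section 5 applies the result to the test problems, and Sect. 6 concludes.

## 2 The SDO problem, the weighted central path and its neighborhood

We write $\langle P,P'\rangle=\mathrm{Tr}(P^TP')$. The spectral, Frobenius and Schatten norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$. For positive definite matrices or operators, $P\approx_\delta P'$ means $e^{-\delta}P'\preceq P\preceq e^{\delta}P'$, and $\|x\|_P^2=\langle x,Px\rangle$. The function

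$$d(P,P')=\|\log(P^{-1/2}P'P^{-1/2})\|_F$$

is a metric on positive definite matrices. It is at most the integral of the *speed* $\|P^{-1/2}\dot PP^{-1/2}\|_F$ along any path from $P$ to $P'$ [5, Ch. 6]. Clearly $d(P,P')\le\delta$ implies $P\approx_\delta P'$.

Let $A_1,\dots,A_m\in\mathcal S^n$ be linearly independent, and put $\mathcal AX=(\langle A_i,X\rangle)_i$ and $\mathcal A^*y=\sum_i y_iA_i$. The primal and dual problems are

$$\min\{\langle C,X\rangle:\ \mathcal AX=b,\ X\succeq0\},\tag{P}$$

$$\max\{b^Ty:\ \mathcal A^*y+S=C,\ S\succeq0\}.\tag{D}$$

We assume that $V\in\mathbb R^{n\times r}$ and $J\in\mathbb R^{r\times m}$ are given with

$$\mathcal A^*y=V\,\mathrm{Diag}(Jy)\,V^T.\tag{1}$$

Then $m\le r$, and we put $N=n+r$. For symmetric $P,P'$ and $K$, (1) gives

$$\begin{aligned}
[\mathrm{Tr}(A_iPA_jP')]_{ij}&=J^T\big((V^TPV)\circ(V^TP'V)\big)J,\\
\sum_{i,j}K_{ij}A_iPA_j&=V\big((JKJ^T)\circ(V^TPV)\big)V^T.
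\end{aligned}\tag{2}$$

On positive semidefinite arguments, both expressions are monotone in each argument.

For any $S\succ0$, let $U=S^{-1}$ and define

$$H=[\mathrm{Tr}(A_iUA_jU)]_{ij},\qquad F(S)=-\log\det S+\tfrac12\log\det H,$$

$$W=U\Big(S+\sum_{i,j}(H^{-1})_{ij}A_iUA_j\Big)U.\tag{3}$$

The weighted central path consists of the feasible pairs with $X=\mu W$, $\mu>0$. We shall use the operator and the matrices

$$\mathcal Q(D)=\tfrac12(WDU+UDW),\qquad Q=\mathcal A\mathcal Q\mathcal A^*=[\mathrm{Tr}(A_iWA_jU)]_{ij},\qquad M=H+Q/\kappa.$$

Here $\kappa\in[1,N]$ is a parameter, and we set $\beta=(N/\kappa)^{1/4}$. Since $W\succeq U$, we have $H\preceq Q$, and so

$$Q/\kappa\preceq M\preceq2Q.\tag{4}$$

We denote the dual norm of $\|\cdot\|_{\mathcal Q}$ by $\|\cdot\|_*$. It satisfies $\|\mathcal AR\|_{Q^{-1}}\le\|R\|_*$.

These definitions are covariant under a common congruence of $S$ and the $A_i$. At any one point we may therefore assume $S=I$, and we call these *normalized coordinates*. In them,

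$$I\preceq W,\qquad \mathrm{Tr}\,W=n+m\le N,\qquad \|D\|_{\mathcal Q}=\|W^{1/2}D\|_F\ge\|D\|_F.$$

In an eigenbasis of $W$, with eigenvalues $\lambda_i\ge1$, we have $\|R\|_*^2=\sum_{i,j}2R_{ij}^2/(\lambda_i+\lambda_j)$. Hence

$$\|W^{-1/2}RW^{-1/2}\|_F\le\|R\|_*\le\|W^{-1/2}R\|_F\le\|R\|_F.\tag{5}$$

We may also replace the $A_i$ by another basis of their span. This leaves $W$ unchanged, adds a constant to $F$, and applies one congruence to $H$, $Q$ and $M$.

To define the neighborhood, let

$$\ell=\lceil\log_2N\rceil,\qquad q=4\ell,\qquad\rho=10^{-5}q^{-3},\qquad\mathcal I=\{1,2,4,\dots,2^\ell\}.$$

For a symmetric matrix $Z$, which plays the role of $X/\mu$, put

$$R=Z-W,\qquad Y_s=(W+sU)^{-1},\qquad\Phi(Z,S)=\sum_{s\in\mathcal I}s\,\mathrm{Tr}\big[(Y_sR)^q\big].$$

Our neighborhood is $\mathcal N=\{(Z,S):S\succ0,\ \Phi(Z,S)\le\rho^q\}$. All terms of $\Phi$ are nonnegative, and the term $s=1$ shows that on $\mathcal N$

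$$(1-2\rho)W\preceq Z\preceq(1+2\rho)W.\tag{6}$$

In particular $\lambda_{\min}(ZS)\ge\gamma\,\mathrm{Tr}(ZS)/n$ with $\gamma=n/(2n+2m)$. This is the inequality that defines the usual wide neighborhood. The eigenvalues of $ZS$ are allowed to be large in the directions where the weight $WS$ is large.

## 3 Search directions and algorithm

Let $(X^0,y^0,S^0)$ be strictly feasible and let $\varepsilon>0$. Put

$$g_0=\langle X^0,S^0\rangle,\qquad\lambda_0=\lambda_{\min}(X^0S^0),\qquad L=\log\frac{Ng_0}{\min\{\lambda_0,\varepsilon\}}.$$

We first make the dual feasible set bounded. Replace $A_i$ by $\mathrm{diag}(A_i,-b_i)$ and $C$ by $\mathrm{diag}(C,\,g_0-b^Ty^0)$. Then $n$ and $r$ grow by one, and $S^0$ becomes $\mathrm{diag}(S^0,g_0)$. Until Theorem 1, the notation of Sect. 2 refers to these enlarged data. With $\widehat X=\mathrm{diag}(X^0,1)$, direct computation gives

$$\langle\widehat X,C-\mathcal A^*y\rangle=2g_0\ \text{ for all }y,\qquad b=\mathcal A\,\mathrm{diag}(X^0,0),\qquad(S^0)^{-1}\preceq\widehat X/\lambda_0.\tag{7}$$

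For a sufficiently small absolute constant $c>0$, set

$$\eta=c\rho/q^4,\qquad\zeta=\eta/100,\qquad\theta=\zeta/(2\sqrt N).$$

The algorithm starts from $Z^0=W(S^0)$ and keeps $\mathcal AZ$ close to a moving target. With $h^0=\mathcal AZ^0$, the targets are

$$h^k=(1-\theta)^kh^0\quad(k\le k_1),\qquad h^k=t_kb,\quad t_k=\frac{\zeta(1+\theta)^{k-k_1-1}}{4g_0}\quad(k_1<k\le k_2).$$

Here $k_1$ is the first index with $(1-\theta)^{k}\le\zeta\lambda_0/(4Ng_0)$, and $k_2$ is the first later index with $t_k\ge2N/\varepsilon$. Thus

$$k_2=\mathcal O(\sqrt N\,L\log^7N).\tag{8}$$

We call $(Z,y)$ *admissible for $h$* if, with $S=C-\mathcal A^*y$,

$$(Z,S)\in\mathcal N\quad\text{and}\quad\|\mathcal AZ-h\|_{Q^{-1}}\le\zeta.$$

The directions are computed from approximations

$$\bar U\approx_\eta U,\qquad\bar W\approx_\eta W,\qquad\bar Z\approx_\eta Z,\qquad\bar M\approx_\eta M.\tag{9}$$

Let $\bar{\mathcal Q}$, $\bar Q$, $\bar Y_s$ and $\bar R$ be defined as before, with $\bar U,\bar W,\bar Z$ in place of $U,W,Z$. Put

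$$G=\sum_{s\in\mathcal I}s(Y_sR)^{q-1}Y_s,\qquad\bar G=\sum_{s\in\mathcal I}s(\bar Y_s\bar R)^{q-1}\bar Y_s,\qquad\Gamma=\eta\,\bar G/\|\bar G\|_{\bar{\mathcal Q}},$$

with $\Gamma=0$ if $\bar G=0$. Note that $qG$ is the gradient of $\Phi$ in $Z$. The predictor direction moves to the next target, and the corrector direction controls $\Phi$:

$$2\bar Q\,\Delta y^p=h^{k+1}-\mathcal AZ,\qquad\bar Q\,\Delta y^c=\mathcal A\bar{\mathcal Q}(\Gamma).\tag{10}$$

The two are taken together:

$$\Delta y=\Delta y^p+\Delta y^c,\qquad\Delta S=-\mathcal A^*\Delta y,\qquad\Delta Z=-2\bar{\mathcal Q}(\Delta S+\Gamma).\tag{11}$$

---

**Algorithm 1**

**Input:** data of the form (1), a strictly feasible $(X^0,y^0,S^0)$, $\varepsilon>0$ and $\kappa\in[1,N]$.

Enlarge the data. Set $y=y^0$ and $Z=W(S^0)$.

For $k=0,\dots,k_2-1$:

1. **Update.** Restore (9) by low-rank corrections (Sect. 4.4).
2. **Predictor and corrector.** Solve each system in (10) to relative error $10^{-3}$ in the norm $\|\cdot\|_{\bar Q}$, by conjugate gradients with preconditioner $\bar M$.
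3. **Step.** Replace $(Z,y)$ by $(Z+\Delta Z,\,y+\Delta y)$, using (11).

Compute $Z^*=Z+\mathcal Q\mathcal A^*Q^{-1}(h^{k_2}-\mathcal AZ)$. Let $z$ be its last diagonal entry, and let $Z^*_{11}$ be $Z^*$ without its last row and column.

**Output:** $X=Z^*_{11}/(t_{k_2}+z)$ and $y$.

---

## 4 Analysis of the algorithm

We first bound the movement of the matrices of Sect. 2. We then show that the iterates remain admissible, and finally count operations. In Sects. 4.1–4.3, the constants in $\mathcal O(\cdot)$ are absolute and do not depend on $c$.

### 4.1 Movement of the Newton matrices

The first lemma is essentially Anstreicher's estimate [3]. We include a proof because we need it for all symmetric directions.

**Lemma 1** *For $S\succ0$, we have $\nabla F=-W$ and $\mathcal Q\preceq\nabla^2F\preceq3\mathcal Q$.*

*Proof* Assume $S=I$ and $H=I$, so that $W=I+\sum_iA_i^2$. For symmetric $D$, put

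$$K_{ij}=\mathrm{Tr}(A_iDA_j),\qquad a_1=\sum_i\|DA_i\|_F^2,\qquad a_2=\sum_i\mathrm{Tr}(A_iDA_iD).$$

Then $|a_2|\le a_1$ and $\|D\|_{\mathcal Q}^2=\|D\|_F^2+a_1$. Expanding $(I+\alpha D)^{-1}$ gives $H(I+\alpha D)=I-2\alpha K+\alpha^2K'+o(\alpha^2)$, where $\mathrm{Tr}\,K'=2a_1+a_2$. Therefore

$$F(I+\alpha D)=-\alpha\langle W,D\rangle+\frac{\alpha^2}2\big(\|D\|_F^2+2a_1+a_2-2\|K\|_F^2\big)+o(\alpha^2).$$

The $A_j$ are orthonormal, so Bessel's inequality yields

$$\|K\|_F^2\le\sum_i\big\|\tfrac12(DA_i+A_iD)\big\|_F^2=\tfrac12(a_1+a_2)\le a_1.\tag{12}$$

Hence $a_1\le2a_1+a_2-2\|K\|_F^2\le3a_1$. □

**Lemma 2** *Let $\sigma=\|D\|_{\mathcal Q}\le1/10$, and let primes denote values at $S+D$. Then $S+D\succ0$ and*

$$d(S,S'),\ d(W,W'),\ d(H,H')\le6\sigma,\qquad d(M,M')\le13\beta\sigma.$$

*Moreover $\mathcal Q'\approx_{12\sigma}\mathcal Q$ and $M'\approx_{12\sigma}M$.*

*Proof* Positivity follows from $\|S^{-1/2}DS^{-1/2}\|_F\le\sigma$. Fix a point of the segment $S+\alpha D$, $0\le\alpha\le1$. Use normalized coordinates there, and let $f=\|D\|_{\mathcal Q}$ be the norm at that point.

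The speed of $S$ is at most $f$. The speed of $H$ is at most $2f$, by (12). By Lemma 1, $\|\dot W\|_*\le3f$, so the speed of $W$ is at most $3f$ by (5). Since $f^2=\mathrm{Tr}(WDUD)$, it follows that $\dot f\le2f^2$. Hence $f\le2\sigma$ on the whole segment. Integration and monotonicity now give every claim except the bound on $d(M,M')$.

For that bound, choose the basis $A_i$ so that $M=I$ at the point considered, and put $\Sigma=\sum_iA_i^2$. Since $H\preceq I$, we have $\Sigma\preceq W$ and $\|\dot H\|_F\le2f$. The Gram matrix of the $A_iW^{1/2}$ is $Q\preceq\kappa I$. Consequently, for every matrix $T$,

$$\sum_j\langle T,A_jW^{1/2}\rangle^2\le\kappa\|T\|_F^2,\qquad\|\Sigma\|^2\le\mathrm{Tr}(\Sigma W)=\mathrm{Tr}\,Q\le\kappa N.\tag{13}$$

We estimate separately the two terms of

$$\dot Q_{ij}=\mathrm{Tr}(A_i\dot WA_j)-\mathrm{Tr}(A_iWA_jD).$$

Write $\dot W=\mathcal Q(T)$, so that $\|TW^{1/2}\|_F\le3f$. The first term is the symmetric part of the matrix $[\langle A_iTW^{1/2},A_jW^{1/2}\rangle]_{ij}$. By (13), its squared Frobenius norm is at most

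$$\kappa\sum_i\|A_iTW^{1/2}\|_F^2\le9\kappa\|\Sigma\|f^2\le9\kappa\sqrt{\kappa N}f^2.$$

The second term has entries $\langle DA_iW^{1/2},A_jW^{1/2}\rangle$. Let $u_l$ be orthonormal eigenvectors of $W$, with eigenvalues $\lambda_l$. By (13), the squared Frobenius norm of this term is at most

$$\kappa\sum_l\sum_i\lambda_l\|DA_iu_l\|^2.$$

Put $\tau=\sqrt{\kappa N}$. The indices with $\lambda_l\le\tau$ contribute at most $\tau\,\mathrm{Tr}(D\Sigma D)\le\tau f^2$ to the double sum. There are at most $N/\tau$ other indices. Each contributes at most $\kappa\|D\|_F^2$, as one sees by applying (13) to $T=xu_l^T$ and summing over the columns $x$ of $D$. The squared norm is thus at most $2\kappa\sqrt{\kappa N}f^2$.

Altogether $\|\dot M\|_F\le2f+(3+\sqrt2)\beta f\le13\beta\sigma$. □

### 4.2 Analysis of the predictor step

**Lemma 3** *If $k<k_2$ and $(Z,y)$ is admissible for $h^k$, then $\|h^{k+1}-h^k\|_{Q^{-1}}\le\zeta$.*

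*Proof* By (5) and (6), $\|Z\|_*\le(1+2\rho)\sqrt N$. Hence $\|h^k\|_{Q^{-1}}\le2\sqrt N$. For $k\ne k_1$ we have $h^{k+1}-h^k=\pm\theta h^k$, and the claim follows.

Let $k=k_1$. For $P\succeq0$, (5) gives $\|\mathcal AP\|_{Q^{-1}}\le\langle P,S\rangle$. Also $Z^0\preceq N(S^0)^{-1}$. By (7), therefore,

$$\|h^0\|_{Q^{-1}}\le2Ng_0/\lambda_0,\qquad\|b\|_{Q^{-1}}\le2g_0.$$

So $h^{k_1}$ and $h^{k_1+1}$ both have norm at most $\zeta/2$. □

### 4.3 Analysis of the corrector step

The terms of $G$ are indefinite and do not commute. The main point is to show that they cannot cancel. We work in normalized coordinates and put

$$E=W^{-1/2}RW^{-1/2},\qquad E_s=Y_s^{1/2}RY_s^{1/2},\qquad P_s=Y_s^{1/2}E_s^qY_s^{1/2}\succeq0,$$

$$B=\max_{s\in\mathcal I}\sqrt s\,\|E_s^q\|_F,\qquad\sigma_s=(B/\sqrt s)^{1/q}.$$

By definition $\|E_s\|_{2q}\le\sigma_s$. Since $n^{1/q}\le2$, comparison of Schatten norms gives

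$$\|E_s^j\|_F\le2\sigma_s^j\qquad(j=q-2,\,q-1).\tag{14}$$

Suppose that $\Phi=\rho^q$. Then some $s$ has $s\,\mathrm{Tr}\,E_s^q\ge\rho^q/(\ell+1)$. We have $\mathrm{Tr}\,E_s^q\le\sqrt n\|E_s^q\|_F$ and $(\ell+1)\sqrt n\,2^\ell\le2^q$. It follows that

$$\sigma_s\ge\rho/2\quad\text{for every }s\in\mathcal I.\tag{15}$$

Finally, $\|W^{1/2}Y_s^{1/2}\|\le1$ and $\|Y_s\|\le1/s$. So for symmetric $T$,

$$\|Y_s^{1/2}TY_s^{1/2}\|_{\mathcal Q}\le s^{-1/2}\|T\|_F.\tag{16}$$

**Lemma 4** *Suppose that $\Phi(Z,S)=\rho^q$. Then*

*(i) $\|G\|_{\mathcal Q}\ge B/(576q^2\rho)>0$;*

*(ii) along any differentiable curve through $(Z,S)$,*

$$\dot\Phi/q\le\langle G,\dot Z+\nabla^2F\,\dot S\rangle+0.04\,\|G\|_{\mathcal Q}\|\dot S\|_{\mathcal Q}.$$

*Proof* By (6), $\|E\|\le2\rho$. We can factor

$$W^{-1/2}P_s=Y_s\,E\,(W^{1/2}Y_s^{1/2})\,E_s^{q-1}\,Y_s^{1/2}.$$

Together with (5) and (14)–(16), this gives

$$\|P_s\|_*\le8B/s^2,\qquad\|P_s\|_{\mathcal Q}\le B/s.\tag{17}$$

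(i) Let $s$ attain the maximum in $B$. We first claim that

$$s\,\mathrm{Tr}(E_s^{2q}Y_s)\ge\frac1{6q}\mathrm{Tr}\,E_s^{2q}.\tag{18}$$

If $s=2^\ell$, then $W\preceq sI$, so $sY_s\succeq I/2$ and (18) holds.

Otherwise, maximality gives $\mathrm{Tr}\,E_{2s}^{2q}\le\frac12\mathrm{Tr}\,E_s^{2q}$. We have $E_{2s}=(I-\Delta)E_s(I-\Delta)$ with $\Delta=I-(I+sY_s)^{-1/2}$, and $0\preceq\Delta\preceq sY_s/2\preceq I$. Young's inequality, applied in an eigenbasis of $E_s$, shows that

$$|\mathrm{Tr}(E_s^{2q-1}\Delta E_s\Delta)|\le\mathrm{Tr}(E_s^{2q}\Delta^2)\le\mathrm{Tr}(E_s^{2q}\Delta).$$

By convexity of $T\mapsto\mathrm{Tr}\,T^{2q}$,

$$\mathrm{Tr}\,E_{2s}^{2q}\ge\mathrm{Tr}\,E_s^{2q}+2q\langle E_s^{2q-1},E_{2s}-E_s\rangle\ge\mathrm{Tr}\,E_s^{2q}-3qs\,\mathrm{Tr}(E_s^{2q}Y_s).$$

This proves (18). By the Cauchy–Schwarz inequality,

$$\|P_s\|_F=\|E_s^{q/2}Y_sE_s^{q/2}\|_F\ge\frac{\mathrm{Tr}(E_s^{2q}Y_s)}{\|E_s^q\|_F}\ge\frac B{6qs^{3/2}}.$$

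Now let $T$ solve the Lyapunov equation $\frac12(WT+TW)=P_s$. Then $T\succeq0$ and $\|T\|_{\mathcal Q}=\|P_s\|_*$. We have $RG=\sum_{v\in\mathcal I}v(W+vI)P_v$, and inner products of positive semidefinite matrices are nonnegative. Therefore

$$\mathrm{Tr}(TRG)=\sum_{v\in\mathcal I}v\big(\langle P_s,P_v\rangle+v\langle T,P_v\rangle\big)\ge s\|P_s\|_F^2\ge\frac{B^2}{36q^2s^2}.$$

On the other hand, (17) gives

$$\mathrm{Tr}(TRG)=\mathrm{Tr}(TW^{1/2}EW^{1/2}G)\le2\rho\|T\|_{\mathcal Q}\|G\|_{\mathcal Q}\le\frac{16\rho B}{s^2}\|G\|_{\mathcal Q}.$$

Comparing the two bounds proves (i).

(ii) Differentiation gives

$$\dot\Phi/q=\langle G,\dot Z-\dot W\rangle-\sum_{s\in\mathcal I}s\langle P_s,\dot W+s\dot U\rangle,$$

where $\dot W=-\nabla^2F\,\dot S$ and $\dot U=-\dot S$. By Lemma 1 and (17), the sum is at most $11(\ell+1)B\|\dot S\|_{\mathcal Q}$ in absolute value. By (i),

$$11(\ell+1)B\le3168\,q^3\rho\,\|G\|_{\mathcal Q}\le0.04\,\|G\|_{\mathcal Q}.\qquad\square$$

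**Lemma 5** *Suppose that $\Phi(Z,S)=\rho^q$. If $\bar U\approx_\delta U$, $\bar W\approx_\delta W$ and $\bar Z\approx_\delta Z$ with $\delta\le\rho/q$, then*

$$\|\bar G-G\|_{\mathcal Q}=\mathcal O(q^4\delta/\rho)\,\|G\|_{\mathcal Q}.$$

*Proof* Fix $s$. Since $\bar Y_s\approx_\delta Y_s$, we can write $\bar Y_s=Y_s^{1/2}\Theta^2Y_s^{1/2}$ with $\Theta\succ0$ and $\|\Theta-I\|=\mathcal O(\delta)$. Put $\bar E=\Theta Y_s^{1/2}\bar RY_s^{1/2}\Theta$. Then

$$(\bar Y_s\bar R)^{q-1}\bar Y_s=Y_s^{1/2}\Theta\bar E^{q-1}\Theta Y_s^{1/2}.$$

By (6), $\pm(\bar R-R)\preceq\mathcal O(\delta)W$, so $\|\bar E-E_s\|=\mathcal O(\delta)$. In view of (15), $\|\bar E\|_{2q}\le(1+\mathcal O(1/q))\sigma_s$. Hence $\|\bar E^{q-2}\|_F=\mathcal O(\sigma_s^{q-2})$.

Apply Hölder's inequality to the identity

$$\bar E^{q-1}-E_s^{q-1}=\sum_{i=0}^{q-2}\bar E^i(\bar E-E_s)E_s^{q-2-i},$$

using the spectral norm for the middle factor. With (14) and (15), this yields

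$$\|\Theta\bar E^{q-1}\Theta-E_s^{q-1}\|_F=\mathcal O(q\delta\sigma_s^{q-2})=\mathcal O\Big(\frac{q\delta B}{\rho^2\sqrt s}\Big).$$

Now use (16) and sum over $s$ with weights $s$. We obtain $\|\bar G-G\|_{\mathcal Q}=\mathcal O(q^2\delta B/\rho^2)$, and Lemma 4(i) completes the proof. □

**Proposition 1** *Let $k<k_2$, let $(Z,y)$ be admissible for $h^k$, and assume (9). If $c$ is sufficiently small, then Steps 2 and 3 produce a pair that is admissible for $h^{k+1}$. Moreover, $\|\Delta S\|_{\mathcal Q}$ and $d(Z,Z+\Delta Z)$ are $\mathcal O(\eta)$.*

*Proof* By monotonicity, $\bar{\mathcal Q}\approx_{2\eta}\mathcal Q$. By admissibility and Lemma 3, the exact predictor has $\bar Q$-norm at most $e^\eta\zeta$. For the exact corrector, $\mathcal A^*\Delta y^c$ is the $\bar{\mathcal Q}$-orthogonal projection of $\Gamma$ onto the range of $\mathcal A^*$, so its norm is at most $\eta$. The total error $\xi$ of the two solves therefore satisfies $\|\xi\|_{\bar Q}\le\zeta/8$. Thus

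$$\|\Delta S\|_{\bar{\mathcal Q}}\le1.02\eta,\qquad\|\Delta Z\|_*=\mathcal O(\eta),\qquad\mathcal A(Z+\Delta Z)-h^{k+1}=2\bar Q\xi.$$

With (5) and (6), this proves the last assertion.

By Lemma 2, the relations (9) hold with $\mathcal O(\eta)$ in place of $\eta$ at every point $(Z+\alpha\Delta Z,S+\alpha\Delta S)$, $0\le\alpha\le1$. In particular, the new residual has norm at most $(1+\mathcal O(\eta))\zeta/4\le\zeta$.

It remains to show that the segment stays in $\mathcal N$. Consider any point of it at which $\Phi=\rho^q$, and evaluate $G$, $\mathcal Q$ and $\nabla^2F$ there. For small $c$, Lemma 5 gives $\|\bar G-G\|_{\mathcal Q}\le0.01\|G\|_{\mathcal Q}$. Hence $\bar G\ne0$ and

$$\langle G,\bar{\mathcal Q}\Gamma\rangle\ge\eta\big(\|\bar G\|_{\bar{\mathcal Q}}-\|\bar G-G\|_{\bar{\mathcal Q}}\big)\ge0.97\eta\|G\|_{\mathcal Q}.$$

By (11),

$$\Delta Z+\nabla^2F\,\Delta S=-2\bar{\mathcal Q}\Gamma+(\nabla^2F-2\bar{\mathcal Q})\Delta S.$$

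Lemma 1 gives $\pm(\nabla^2F-2\bar{\mathcal Q})\preceq(1+\mathcal O(\eta))\mathcal Q$. Lemma 4(ii) now yields

$$\dot\Phi/q\le(-1.94+1.03+0.05)\,\eta\|G\|_{\mathcal Q}<0.$$

So $\Phi$ starts at a value at most $\rho^q$ and has a negative derivative whenever it equals $\rho^q$. It therefore never exceeds $\rho^q$. □

### 4.4 Cost of the iterations

From now on, $\widetilde{\mathcal O}$ hides fixed powers of $\log(NL)$. An arithmetic operation, a comparison, a square root and a standard Gaussian sample each cost one unit.

Let $\mathsf T(w)\ge N^2$ be a nondecreasing bound on the cost of a matrix product in which one dimension is at most $w$ and the other two are at most $N$. We require that it also bound the cost of inversion and Cholesky factorization in order $w$, and that $\mathsf T(aw)=\mathcal O(a\mathsf T(w))$ for $a\ge1$. For $w>N$ we set $\mathsf T(w)=\mathsf T(N)$. Ordinary multiplication gives $\mathsf T(w)=\mathcal O(N^2w)$.

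A matrix is *available* if, for every $w\le N$, it can be applied to $w$ vectors at cost $\widetilde{\mathcal O}(\mathsf T(w))$. A matrix $P\succ0$ is *stored* if we hold the entries of $P$ and $P^{-1}$, and can draw $w$ centered Gaussian vectors with covariance $P^{-1}$ at that cost. Multiplying such vectors by $P$ gives covariance $P$, so $P^{-1}$ is then stored as well.

If $P$ is available and $\bar P\approx_{1/4}P$ is stored, then the symmetric matrix

$$\sum_{i<p}(I-\bar P^{-1}P)^i\bar P^{-1}\approx_{2^{-p}}P^{-1}\tag{19}$$

is available for $p=\widetilde{\mathcal O}(1)$. We put $\pi=1/(10Nk_2)$.

**Lemma 6** *Let $P\succ0$ be stored and $P'\succ0$ be available, both of the same order, which is greater than $w$ and at most $N$. Suppose that at most $w$ eigenvalues of $P^{-1}P'$ exceed $e^a$, where $a\ge0$. Let $1/\delta=\widetilde{\mathcal O}(1)$. At cost $\widetilde{\mathcal O}(\mathsf T(w))$, one can compute a stored $P_+$ such that:*

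*(i) $P_+-P$ has rank at most $2w$ and is given in factored form;*

*(ii) for each $\lambda\le1$, $P_+^{-1}P'$ has no more eigenvalues below $\lambda$ than $P^{-1}P'$ has;*

*(iii) $P'\preceq e^{a+\delta}P_+$ with probability at least $1-\pi$.*

*The new sampler uses one call of the old sampler and $\mathcal O(1)$ products with explicit matrices.*

*Proof* Draw $w$ samples with covariance $P^{-1}$ as the columns of $\Omega$. For an integer $p\ge1$, put

$$\Psi=(P^{-1}P')^p\Omega,\qquad\Theta=\Psi(\Psi^TP'\Psi)^{-1}\Psi^T,$$

$$P_+^{-1}=\Theta+(I-\Theta P')P^{-1}(I-P'\Theta).$$

This is a change of rank at most $2w$, and Woodbury's formula gives $P_+$ and (i). A sample with covariance $P_+^{-1}$ is $(I-\Theta P')\xi+\Psi\xi'$, where $\xi$ and $\xi'$ are independent with covariances $P^{-1}$ and $(\Psi^TP'\Psi)^{-1}$.

Let $K=P'^{1/2}P^{-1}P'^{1/2}$ and $p'=p+1/2$. Then $P'^{1/2}\Psi=K^{p'}\Xi$ for a standard Gaussian matrix $\Xi$. If $\Pi$ is the orthogonal projector onto the range of this matrix, then

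$$P'^{1/2}P_+^{-1}P'^{1/2}=\Pi+(I-\Pi)K(I-\Pi).$$

Cauchy's interlacing theorem proves (ii).

Let $x$ be a unit vector with $\Pi x=0$, and put $u=K^{p'}x$. In an eigenbasis of $K$, split $u$ and $\Xi$ into the part for the $w$ largest eigenvalues and the rest. Then $\Xi_1^Tu_1+\Xi_2^Tu_2=0$ and $\|u_2\|\le e^{ap'}$. By Jensen's inequality,

$$x^TKx\le\|u\|^{1/p'}\le e^a\big(1+\|\Xi_1^{-1}\|\,\|\Xi_2\|\big)^{1/p'}.$$

The reciprocal of the norm of each row of $\Xi_1^{-1}$ is the absolute value of a standard Gaussian variable. With Markov's inequality for $\|\Xi_2\|_F^2$, this shows that the bracket is at most $(N/\pi)^{\mathcal O(1)}$ with probability at least $1-\pi$. Taking $p=\mathcal O(\delta^{-1}\log(N/\pi))$ proves (iii). □

For $k\ge1$, let $2^{j(k)}$ be the largest power of two that divides $k$.

**Lemma 7** *Let $\delta\le1/(70\ell)$ with $1/\delta=\widetilde{\mathcal O}(1)$. Let $P_0,P_1,\dots$ be positive definite matrices of order at most $N$ such that*

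$$d(P_{k-1},P_k)\le\beta,\qquad P_{k-1}\approx_{1/10}P_k.$$

*Suppose that some $\tilde P_k\approx_\delta P_k$ is available at time $k$. Then one can maintain stored matrices $\bar P_k\approx_{7\ell\delta}P_k$.*

*Put $w_j=\lceil\beta^24^j/\delta^2\rceil$. At time $k\ge1$ the cost is $\widetilde{\mathcal O}(\mathsf T(w_{j(k)}))$, and $\bar P_k-\bar P_{k-1}$ is obtained in factored form with rank $\mathcal O(w_{j(k)})$. Given success at all earlier times, the failure probability at time $k$ is at most $2\pi$. The sequence may depend on earlier outputs.*

*Proof* If $k=0$, or if $w_{j(k)}$ is at least the order of the matrices, compute $\bar P_k=\tilde P_k$ and its inverse and Cholesky factor from scratch.

Otherwise, let $j=j(k)$ and $k'=k-2^j$, and suppose that $\bar P_{k'}\approx_aP_{k'}$. Since $d(P_{k'},P_k)\le2^j\beta$, at most $w_j$ eigenvalues of $P_{k'}^{-1}P_k$ lie outside $[e^{-\delta},e^\delta]$. By the min-max principle, at most $w_j$ eigenvalues of $\bar P_{k'}^{-1}\tilde P_k$ lie outside $[e^{-a-2\delta},e^{a+2\delta}]$. Apply Lemma 6 to $(\bar P_{k'},\tilde P_k)$, and call the result $P_+$.

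Since $\bar P_{k-1}\approx_{1/4}\tilde P_k$, formula (19) provides an available $P'\approx_\delta\tilde P_k^{-1}$. No eigenvalue of $P_+P'$ is below $e^{-a-4\delta}$, and at most $w_j$ of them exceed $e^{a+3\delta}$. Apply Lemma 6 to $(P_+^{-1},P')$, and let $\bar P_k$ be the inverse of the result. Then $\bar P_k^{-1}\approx_{a+4\delta}P'$, so $\bar P_k\approx_{a+6\delta}P_k$.

Either $k'=0$ or $j(k')>j(k)$. Hence each $\bar P_k$ is separated from a computation from scratch by at most $\ell$ such stages. This gives the accuracy $7\ell\delta$, and it shows that every sampler uses $\mathcal O(\ell)$ products.

The stages that lead from $k'$ to $k-1$ have levels $j-1,\dots,0$. So $\bar P_k-\bar P_{k-1}$ is a signed sum of corrections already computed, of total rank $\mathcal O(w_j)$.

Each call of Lemma 6 uses fresh samples, so its guarantee holds conditionally on the past. □

**Lemma 8** *Algorithm 1 can be implemented so that, with probability at least $1-1/N$, all iterates are admissible and (9) holds in every iteration. The average cost of an iteration is*

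$$\widetilde{\mathcal O}\Big(N^2\sqrt\kappa+\max_{\beta^2\le w\le N}\frac{\beta\,\mathsf T(w)}{\sqrt w}\Big).\tag{20}$$

*Proof* The initial pair is admissible for $h^0$. We apply Lemma 7 to the five sequences $S,H,W,Z,M$. As long as no call has failed, Proposition 1 and Lemma 2 give admissibility and the hypotheses on consecutive terms. The total failure probability is thus at most $10k_2\pi=1/N$.

Suppose that explicitly held matrices change by factored terms of rank at most $w$. Then a sum, product or inverse of them changes by a term of rank at most $2w$, which can be computed at cost $\mathcal O(\mathsf T(w))$. Ranks at most add under these operations. Hence any formula of size $\widetilde{\mathcal O}(1)$ in the barred matrices, $V$ and $J$ can be held explicitly at cost $\widetilde{\mathcal O}(\mathsf T(w))$. In this way we hold

$$V^T\bar UV,\quad V^T\bar WV,\quad J\bar H^{-1}J^T,\quad\bar G,\quad\bar{\mathcal Q}(\bar G),\quad V^T\bar{\mathcal Q}(\bar G)V.\tag{21}$$

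Next we supply the available approximations that Lemma 7 needs, in the order in which they are used.

1. The matrix $S=C-V\mathrm{Diag}(Jy)V^T$ is available exactly. This yields $\bar S$ and $\bar U=\bar S^{-1}$.

2. The matrix $[\mathrm{Tr}(A_i\bar UA_j\bar U)]_{ij}$ is available by (2), and it approximates $H$ by monotonicity. This yields $\bar H$.

3. Suppose that $\bar U$ and $\bar H$ have accuracy $\delta'$. By (19), some $\tilde U\approx_{\delta'/N}U$ is available. By (2), so is
$$\tilde W=\tilde U\Big(S+\sum_{i,j}(\bar H^{-1})_{ij}A_i\bar UA_j\Big)\tilde U.$$
In normalized coordinates, the middle factor is $\approx_{2\delta'}W$, and $\|W^{1/2}(\tilde U-I)W^{-1/2}\|=\mathcal O(\delta')$. Hence $\tilde W\approx_{\mathcal O(\delta')}W$.

4. We represent $Z$ as $Z'-2\bar{\mathcal Q}(S)$ with an explicit $Z'$, so that $Z$ is available exactly. By (11), Step 3 only subtracts $2\bar{\mathcal Q}(\Gamma)$ from $Z'$. When $\bar U$ or $\bar W$ changes by rank $w$, the matrix $2\bar{\mathcal Q}(S)$ changes by rank at most $2w$, and we add that change to $Z'$.

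5. The matrix $\bar H+\bar Q/\kappa$ is available by (2), and it approximates $M$.

Each use of Lemma 7 loses a factor $7\ell$ in accuracy, and the dependencies have bounded depth. So (9) is achieved with parameters $\delta\ge\eta/\mathcal O(\ell)^{\mathcal O(1)}$.

Given (21), a product with $\bar Q$ or $\bar M^{-1}$ costs $\mathcal O(N^2)$. The same bound holds for computing $\Gamma$, $\bar{\mathcal Q}(\Gamma)$ and $\mathcal A\bar{\mathcal Q}(\Gamma)$. It also holds for updating the vector $\mathcal AZ$, which changes by $2\bar Q\Delta y-2\mathcal A\bar{\mathcal Q}(\Gamma)$. By (4), conjugate gradients need $\mathcal O(\sqrt\kappa)$ steps. This accounts for the first term of (20).

Level $j$ occurs in at most a fraction $2^{-j}$ of the iterations $k\ge1$, and it costs $\widetilde{\mathcal O}(\mathsf T(\beta^24^j))$. Summing over $j$ gives the second term. That term also absorbs the cost $\widetilde{\mathcal O}(\mathsf T(N))$ of initialization and of the output step, because $k_2\ge\sqrt N$. □

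We can now state the main result. Let $\omega$ and $\omega'\le\omega$ be upper bounds on the exponents for multiplying an $N\times N$ matrix by an $N\times N$ matrix and by an $N\times\sqrt N$ matrix, respectively.

**Theorem 1** *Let the constraint matrices of (P) be linearly independent and given in the form (1), and put $N=n+r$. Let a strictly feasible $(X^0,y^0,S^0)$ and $\varepsilon>0$ be given, and define $L$ as in Sect. 3. With probability at least $1-1/N$, Algorithm 1 returns feasible solutions of (P) and (D) with duality gap at most $\varepsilon$.*

*(i) With ordinary matrix multiplication and $\kappa=N$, it uses $\widetilde{\mathcal O}(N^3L)$ real arithmetic operations.*

*(ii) With fast matrix multiplication and $\kappa=N^{\max\{0,\,4\omega/3-3\}}$, it uses*

$$\widetilde{\mathcal O}\big(N^{\max\{1+2\omega/3,\ \omega'+1/2\}+\varsigma}L\big)$$

*real arithmetic operations, for any fixed $\varsigma>0$.*

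*Proof* Suppose that the event of Lemma 8 occurs, and put $t=t_{k_2}$. The last iterate is admissible, so $\|Z^*-Z\|_*\le\zeta$. By (5) and (6), $W/2\preceq Z^*\preceq2W$. In particular, $z>0$ and $Z^*_{11}\succ0$.

For the enlarged data, $\mathcal AZ^*=tb$. In terms of the original data this reads $\langle A_i,Z_{11}^*\rangle-zb_i=tb_i$, so $X$ is feasible for (P). Since $S\succ0$, the vector $y$ is feasible for (D). The duality gap is at most

$$\langle Z^*,S\rangle/t\le2\langle W,S\rangle/t\le\varepsilon.$$

By (8), the total cost is $\widetilde{\mathcal O}(\sqrt NL)$ times (20). In case (i), $\beta=1$ and $\mathsf T(w)=\mathcal O(N^2w)$, so (20) is $\widetilde{\mathcal O}(N^{5/2})$.

In case (ii), we suppress the factor $N^\varsigma$. The exponent of rectangular multiplication is symmetric and convex in the logarithms of the three dimensions [23]. Inversion and Cholesky factorization reduce to multiplication by block recursion [7, Ch. 16]. We may therefore take $\mathsf T(w)=N^{\omega'}$ for $w\le\sqrt N$, and interpolate by a power of $w$ up to $\mathsf T(N)=N^\omega$. Since $\beta\le N^{1/4}$, the maximum in (20) is at most $N^{\omega'}+\beta N^{\omega-1/2}$. The total cost is thus

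$$\widetilde{\mathcal O}\Big(\big(N^{5/2}\kappa^{1/2}+N^{\omega'+1/2}+N^{\omega+1/4}\kappa^{-1/4}\big)L\Big).$$

If $\omega\ge9/4$, the first and last terms both equal $N^{1+2\omega/3}$. If $\omega<9/4$, both are at most $N^{5/2}\le N^{\omega'+1/2}$. □

## 5 Consequences for the test problems

For two of the test families of [17], a suitable starting pair is explicit. Let $e$ be the all-ones vector.

**Corollary 1** *The following hold in real arithmetic with ordinary matrix multiplication, for $0<\varepsilon<1$ and with probability at least $1-1/n$.*

*(i) For any symmetric $C\ne0$, the Max-Cut relaxation*

$$\min\{\langle C,X\rangle:\ \mathrm{diag}(X)=e,\ X\succeq0\}$$

*can be solved to duality gap $\varepsilon\|C\|_F$ in $\widetilde{\mathcal O}(n^3\log(n/\varepsilon))$ operations.*

*(ii) The Lovász number of a graph with $n$ vertices and $p$ edges can be computed to within $\varepsilon$ in $\widetilde{\mathcal O}((n+p)^3\log(n/\varepsilon))$ operations.*

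*With fast matrix multiplication, the exponent $3$ can be replaced by that of Theorem 1(ii).*

*Proof* (i) Take $V=J=I$, $X^0=I$ and $S^0=C+2\|C\|_FI$. Then $\lambda_0\ge\|C\|_F$ and $g_0\le3n\|C\|_F$, so $L=\mathcal O(\log(n/\varepsilon))$.

(ii) Here $C=-ee^T$, and the constraints are $\mathrm{Tr}\,X=1$ and $X_{ij}=0$ for each edge $ij$. They have the form (1), where the columns of $V$ are the unit vectors $e_i$ and the vectors $e_i+e_j$ for the edges. Thus $r=n+p$. Take $X^0=I/n$ and $S^0=2nI-ee^T$, for which $\lambda_0\ge1$ and $g_0\le2n$. □

Three further families have $r=\mathcal O(n)$. Graph partitioning has diagonal constraints and the constraint matrix $ee^T$. Educational testing has diagonal constraint matrices. Logarithmic Chebyshev approximation has block diagonal constraint matrices with blocks of bounded size. Theorem 1 applies to each of them once a strictly feasible pair is supplied.

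## 6 Concluding remarks

For SDO problems whose constraints are spanned by $\mathcal O(n)$ given rank-one matrices, we have shown that a randomized IPM with a strictly feasible start needs only $\widetilde{\mathcal O}(n^3L)$ real operations. This is the cost of $\widetilde{\mathcal O}(L)$ ordinary Newton steps. The number of iterations is still $\widetilde{\mathcal O}(\sqrt nL)$, and the saving comes from choosing a path along which the linear algebra can be reused.

The result is theoretical. The constants and logarithmic factors are large, we report no numerical experiments, and we have not analyzed rounding errors or bit complexity. We leave open whether randomization can be avoided, and whether the same bounds hold for $\mathcal O(n)$ arbitrary constraint matrices with $\mathcal O(n^2)$ nonzero entries in total.
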